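# Lower bounds for limited-memory matrix-free methods with a black-box barrier

Claude

*Autonomous unpublished manuscript*

**Abstract** A matrix-free interior point method runs a Krylov solver inside every Newton step. For a barrier with parameter $\nu$ in $n$ variables, the resulting worst-case bound is about $\sqrt\nu\,n$ Hessian-vector products with a few stored vectors. We ask whether these two factors have to multiply. We consider arbitrary randomized algorithms which see the barrier only through its exact values, gradients and Hessian-vector products at interior points, and which keep $kn$ words of finite length between calls. We prove that halving the initial optimality gap takes, up to logarithmic factors,
$$\min\{\sqrt\nu\,n/k^{5/4},\ (n/k)^{4/3}\}$$
calls, provided that this quantity exceeds a constant multiple of $n\log^2n$. For polylogarithmic $k$ and $\nu\le n^{2/3}$ this matches the bound for the nested method, which assumes exact arithmetic. With unrestricted memory the same problems need only $O(n)$ calls. The bound $(n/k)^{4/3}$ also holds for linear programs with $O(n)$ inequalities presented through a barrier. The hard problems are severely ill-conditioned, and the results do not cover problems whose constraints are all given explicitly.

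**Keywords** Interior point methods · Matrix-free · Limited memory · Self-concordant barriers · Lower bounds

## 1 Introduction

An interior point method (IPM) equipped with a self-concordant barrier of parameter $\nu$ halves the optimality gap in about $\sqrt\nu$ Newton steps [13]. When the Newton matrix is too large to store, each step may be computed by a Krylov method which only multiplies vectors by that matrix. Gondzio [7] developed this approach for linear and quadratic programming, together with a preconditioner that occupies a small number $k$ of vectors.

The memory is saved at a price. In exact arithmetic the conjugate gradient (CG) method may need $n$ products, and the next Newton step starts it afresh. The total is about $\sqrt\nu\,n$, although $n$ products are enough to read a whole matrix. One might hope that this waste is an artefact of nesting two iterations. A better preconditioner, recycled Krylov vectors or an entirely different algorithm might bring the total down to about $n$ without using more memory.

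We show that this is impossible when the barrier is a black box. With polylogarithmically many stored vectors and $\nu\le n^{2/3}$, every algorithm needs $\sqrt\nu\,n$ calls up to logarithmic factors, once $\nu$ exceeds a power of $\log n$. A superlinear bound persists for memory up to nearly $n^{5/4}$ words. The algorithm may perform any computation between calls, and it may start from any preconditioner that fits in its memory.

Two lines of work are close to ours. Braverman, Hazan, Simchowitz and Woodworth [3] proved that a linear system needs $\Omega(n)$ products. Their bound allows unlimited memory, and no bound of that kind can exceed $n$.

Marsden, Sharan, Sidford and Valiant [11], addressing a question of Woodworth and Srebro [15], proved that nonsmooth convex minimization with $n^{5/4-\alpha}$ bits needs about $n^{1+4\alpha/3}$ subgradients. Later papers cover a wider range of memory sizes [1, 2, 5]. In the construction of [11], a subgradient reveals a single row of a well-conditioned random matrix, and it is expensive to find vectors in the null space of that matrix. Exact products remove this difficulty: CG then finds an accurate null vector in logarithmically many steps. A barrier oracle supplies such products, so it calls for a different construction. We are not aware of an earlier lower bound above $n$ for this oracle.

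We borrow the overall plan of [11]: a thin neighbourhood of a null space is intersected with a chain of hidden constraints, and memory states are counted. Chains of this type go back to Nemirovski [12]; see also [4]. We add two ingredients. The first is a sum of Wishart matrices at geometrically decreasing scales, in which each scale halves the number of useful products that reach the next one. The second is a self-concordant barrier that conceals a chain of length about $\sqrt\nu$ from all of its derivatives.

In Sect. 2 we describe the model and state the results. In Sect. 3 we analyse the graded matrix, and in Sect. 4 we construct the barrier. In Sect. 5 we combine the two. In Sect. 6 we compare the bounds with known methods and explain what is not proved. Sect. 7 contains our conclusions.

## 2 Barrier problem in the matrix-free regime

We consider the problem
$$\inf\ c^Tx\quad\text{s.t.}\quad x\in\mathcal D,\tag{1}$$
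where $\mathcal D\subset\mathbb R^n$ is open, bounded and convex. A convex $C^3$ function $F$ on $\mathcal D$ is a *barrier with parameter* $\nu$ if it tends to infinity at the boundary and satisfies
$$|D^3F(x)[h,h,h]|\le2\big(D^2F(x)[h,h]\big)^{3/2},\qquad \big(DF(x)[h]\big)^2\le\nu\,D^2F(x)[h,h].$$
We use standard facts from [13]. Parameters add when barriers are added. The negative logarithm of an affine or concave quadratic function has parameter $1$. The function $-\log\det$ on matrices of order $b$ has parameter $b$.

In all our problems the origin is the analytic centre, that is, $\nabla F(0)=0$. We call $x\in\mathcal D$ a *half-solution* if $c^Tx\le\frac12\inf_{\mathcal D}c^Tz$. The set $\mathcal D$ will lie close to the null space of a symmetric matrix $A$, and we let the algorithm multiply by $A$ as well.

**Assumption A1** *The algorithm knows $c$. In one call it submits real vectors $x,h$. It receives $Ah$ and is told whether $x\in\mathcal D$. If so, it also receives $F(x)$, $\nabla F(x)$ and $\nabla^2F(x)h$. All answers are exact.*

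**Assumption A2** *Between calls the algorithm keeps $kn$ words of $B$ bits, where $k\ge1$ and $B\ge\log_2n$ are integers. Its queries and its output are arbitrary measurable functions of this state, the number of the call and a random string. The next state may depend on these and on the answer. The initial state may be any function of $A$.*

The last sentence of A2 allows a preconditioner of $kn$ words to be computed from $A$ at no cost. Throughout the paper $n$ is larger than an absolute constant and $\|\cdot\|$ is the Euclidean or spectral norm.

**Theorem 2.1** *There are absolute constants $c_1,c_2>0$ with the following property. Suppose that*
$$\Lambda=\min\{\nu^{1/2}k^{-5/4},\ n^{1/3}k^{-4/3}\}\ \ge\ c_1\log^2n .$$
*Then for every $B\ge\log_2n$ there is a distribution of problems (1), with barrier parameter at most $\nu$, on which every algorithm that satisfies A1 and A2 and makes at most*
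$$c_2\,\Lambda\,n/\log^3n$$
*calls returns a half-solution with probability at most $1/n$.*

**Theorem 2.2** *With $\Lambda=n^{1/3}k^{-4/3}\ge c_1\log^2n$, the same conclusion holds for a distribution of problems in which $\mathcal D$ is defined by at most $6n$ linear inequalities and the barrier parameter is $O(n)$.*

The bounds do not deteriorate with the word length, but the problems depend on it. They contain a constraint of width $2^{-\Theta(B\log n)}$. A point can be stored to this precision when $k$ is a multiple of $\log n$, so the theorems do not merely express a shortage of digits.

## 3 Graded matrix

We set
$$N=2^B,\qquad s=\lceil\log_2n\rceil,\qquad r=8\lfloor n/(32s)\rfloor,$$
$$\beta=N^3,\qquad\tau=N^{-20},\qquad\epsilon=N^{-30},\qquad\theta=\epsilon\beta/\tau=N^{-7}.$$
Then $N\ge n$ and $n/(5s)\le r\le n/(4s)$. Let $R_0,\dots,R_{s-1}$ be independent $r\times n$ matrices with standard Gaussian entries, and define
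$$W_j=\frac1rR_j^TR_j,\qquad A_j=\sum_{l=j}^{s-1}\epsilon^{l-j}W_l,\qquad A=A_0.\tag{2}$$
Thus $A_j=W_j+\epsilon A_{j+1}$ and $A_s=0$.

In this section an algorithm has unlimited memory and sees only the products of a matrix $M$ with adaptively chosen vectors $y_1,\dots,y_q$. We may assume that these vectors are orthonormal. We write $\mathcal Y_i$ for the span of the first $i$ of them. A subspace is *$\eta$-null* for $M$ if $y^TMy\le\eta\|y\|^2$ on it. The algorithm *finds* such a subspace if $\mathcal Y_q$ contains one.

We first describe the products with a single Wishart matrix. The conditioning argument is the one used in [3].

**Lemma 3.1** *Let $W=R^TR/r$ be one of the matrices $W_j$, and let $i\le q\le r/2$. Let $\hat y\in y_i+\mathcal Y_{i-1}$ be the vector with $W\hat y\perp\mathcal Y_{i-1}$, and write*
$$W\hat y=\pi_iy_i+v,\qquad v\perp\mathcal Y_i.$$
*Given the earlier products, $(\pi_i,v)$ has the density*
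$$f_i(\pi,v)\ \propto\ \pi^{(r-n-1)/2}\exp\Big(-\frac{r\pi}2-\frac{r\|v\|^2}{2\pi}\Big),\qquad\pi>0.\tag{3}$$
*Moreover, $\Pr(\pi_1\cdots\pi_q<N^{-q})\le(4/N)^{qr/8}$.*

*Proof* We condition on the vectors $Ry_l$ and $R^TRy_l$ for $l<i$, and put $U=R\mathcal Y_{i-1}$. Almost surely $\dim U=i-1$. These data determine $R$ on $\mathcal Y_{i-1}$ and $R^T$ on $U$. By induction and rotational invariance, the remaining block of $R$, from $\mathcal Y_{i-1}^\perp$ to $U^\perp$, is still standard Gaussian.

The vector $g=R\hat y$ is the component of $Ry_i$ in $U^\perp$, so it is standard Gaussian there. Further, $R^Tg=\|g\|^2y_i+\|g\|g'$, where $g'$ is an independent standard Gaussian vector in $\mathcal Y_i^\perp$. Hence $r\pi_i$ is $\chi^2$ with $r-i+1$ degrees of freedom and $v=\sqrt{\pi_i/r}\,g'$. This gives (3).

For $a=r/8$, the conditional expectation of $\pi_i^{-a}$ is
$$r^a\prod_{l=1}^a(r-i+1-2l)^{-1}\le4^a.$$
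Markov's inequality gives the last claim. □

The numbers $\pi_i$ are the Cholesky pivots of $W$ restricted to $\mathcal Y_q$, so their product is the determinant of this restriction. Since the determinant is not too small, only a fraction of the directions in $\mathcal Y_q$ can be nearly null for $W$. In the other directions the randomness of $W$ masks a perturbation of size $\epsilon$. The next lemma makes this precise.

Fix an integer $K\ge1$. Let $p_j(q)$ be the supremum, over algorithms making $q$ products with $A_j$, of the probability of finding a $K$-dimensional $\epsilon^{s-j}$-null subspace for $A_j$. Randomization does not increase $p_j(q)$, and $p_j(q)=0$ for $q<K$.

**Lemma 3.2** *For $0\le j<s$ and $K\le q\le r/2$,*
$$p_j(q)\le(2N^3)^q\,p_{j+1}(\lfloor q/2\rfloor)+2(4/N)^{qr/8}.\tag{4}$$

*Proof* Write $W=W_j$, $M'=A_{j+1}$ and $M=W+\epsilon M'$. Given a deterministic algorithm for $M$, we build a randomized simulator which has access only to $M'$ and invents the products with $M$.

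The simulator maintains a subspace $V$ on which it knows $M'$. Adding a vector to $V$ costs one product. Let $\Pi$ be the orthogonal projector onto $V^\perp$ and put
$$\tilde W=M-\epsilon(M'-\Pi M'\Pi)=W+E,\qquad E=\epsilon\,\Pi M'\Pi\succeq0.$$
The matrix $M'-\Pi M'\Pi$ is known, so the answers given before step $i$ determine $\tilde W$ on $\mathcal Y_{i-1}$.

> **SIMULATOR**
>
> Set $V=\{0\}$. For $i=1,\dots,q$:
>
> 1. Obtain $y_i$ from the algorithm. Draw $\bar\pi_i$ uniformly from the powers of $2$ in $[N^{-4q},2\beta]$.
> 2. While some $y\in\mathcal Y_{i-1}$ satisfies $y^T\tilde Wy<\tau\|\Pi y\|^2$, add such a $y$ to $V$.
> 3. Compute $\tilde y\in y_i+\mathcal Y_{i-1}$ with $\tilde W\tilde y\perp\mathcal Y_{i-1}$. If $\tau\|\Pi\tilde y\|^2>\bar\pi_i$, add $\tilde y$ to $V$ and return to step 2.
> 4. Draw $(\tilde\pi,\tilde v)$ from $f_i$. Give the answer $My_i$ for which $\tilde W\tilde y=\tilde\pi y_i+\tilde v$.
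>
> Finally, multiply $M'$ by $K$ eigenvectors belonging to the smallest eigenvalues of $M$ restricted to $\mathcal Y_q$.

The simulator gives up if a step cannot be carried out or if it needs more than $q/2$ products. There are at most $N^3$ choices for each $\bar\pi_i$.

*Regular transcripts.* Fix $M'$ with $\|M'\|\le\beta$. A transcript $My_1,\dots,My_q$ of the true process then determines $W$ on $\mathcal Y_q$. We call it regular if
$$\|Wy\|^2\le\beta\,y^TWy\quad(y\in\mathcal Y_q),\qquad\pi_1\cdots\pi_q\ge N^{-q}.\tag{5}$$
The first condition holds whenever $\|W\|\le\beta$. Each $r\operatorname{tr}W_l$ is $\chi^2$ with $rn$ degrees of freedom, so
$$\Pr(\operatorname{tr}W_l>\beta/2)\le2^{rn/2}e^{-r\beta/8}\le e^{-rN^2}.$$
Together with Lemma 3.1, this bounds by $2(4/N)^{qr/8}$ the probability that $\|M'\|>\beta$ or that the transcript is irregular.

Consider a regular transcript. By (5), $y^TWy\le\beta\|y\|^2$ on $\mathcal Y_q$, and hence $N^{-4q}\le\pi_i\le\beta$. We claim:

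(∗) If $z_1,\dots,z_d\in\mathcal Y_q$, each $z_l$ is at distance $1$ from the span of its predecessors, and $z_l^TWz_l\le2\tau$ for all $l$, then $d\le q/4$.

Indeed, complete the $z_l$ by an orthonormal basis of their orthogonal complement in $\mathcal Y_q$. This basis has volume $1$, so Hadamard's inequality gives $N^{-q}\le(2\tau)^d\beta^q$. As $2\tau\le N^{-16}$, the claim follows.

*Number of products.* We follow the simulator along a regular transcript, with the guesses that satisfy $\pi_i\le\bar\pi_i<2\pi_i$. The restriction of $\tilde W\succeq W$ to $\mathcal Y_{i-1}$ is positive definite, so $\tilde y$ is well defined. A vector added in step 2 satisfies $y^TWy<\tau\|\Pi y\|^2$.

When step 3 is reached, the test in step 2 has failed for every vector. Since $\|E\|\le\theta\tau$, we obtain
$$y^TWy\ge(1-\theta)\tau\|\Pi y\|^2\ge\tfrac12\tau\|\Pi y\|^2\qquad(y\in\mathcal Y_{i-1}).$$
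Put $e=\tilde y-\hat y\in\mathcal Y_{i-1}$. From $e^TW\hat y=0$ and $e^T\tilde W\tilde y=0$ we get
$$e^TWe=-e^TE\tilde y\le\theta\tau\|\Pi e\|\,\|\Pi\tilde y\|.$$
The last two displays give
$$e^TWe\le2\theta^2\tau\|\Pi\tilde y\|^2.\tag{6}$$
A vector added in step 3 therefore satisfies
$$\tilde y^TW\tilde y=\pi_i+e^TWe\le2\tau\|\Pi\tilde y\|^2.$$
After normalization, all the added vectors satisfy the assumptions of (∗). Hence $\dim V\le q/4$.

Suppose that the algorithm succeeds on this transcript. The final $K$ eigenvectors then span an $\epsilon^{s-j}$-null subspace for $M$. This subspace is $2\tau$-null for $W$, so $K\le q/4$ by (∗). It is also $\epsilon^{s-j-1}$-null for $M'$. The simulator therefore succeeds with at most $q/2$ products.

*Comparison of densities.* By symmetry, the earlier answers determine the component of $My_i$ in $\mathcal Y_{i-1}$. Given the past, the remaining component is a translate of $W\hat y$ in the true process. In the simulation it is a translate of $\tilde W\tilde y$. The two conditional densities of the same answer are thus $f_i(\pi_i,v)$ and $f_i(\tilde\pi,\tilde v)$.

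In step 4 we have $\tau\|\Pi\tilde y\|^2<2\pi_i$. By (5) and (6),
$$\tilde\pi=\pi_i+e^TWe+\tilde y^TE\tilde y\in[\pi_i,(1+3\theta)\pi_i],$$
$$\|\tilde v-v\|\le\|We\|+\|E\tilde y\|\le3\theta\sqrt{\beta\pi_i},\qquad\|v\|\le\sqrt{\beta\pi_i}.$$
Substituting in (3), we obtain
$$\log\frac{f_i(\pi_i,v)}{f_i(\tilde\pi,\tilde v)}\le\frac n2\cdot3\theta+\frac r2\cdot3\theta\beta+\frac r2\cdot7\theta\beta\le7n\theta\beta\le\log2.$$
Including the guesses, the simulator generates each regular transcript with at least $(2N^3)^{-q}$ times its true density. We integrate over the regular successful transcripts, and then over $M'$, to obtain (4). □

The factor $(2N^3)^q$ is large, but it is small compared with the reciprocal of the probabilities that matter here.

**Lemma 3.3** *Let $K\ge80$. An algorithm making at most $r/2$ products with $A$ finds a $K$-dimensional $\epsilon^s$-null subspace with probability at most $N^{-Kr/20}$.*

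*Proof* Put $q_j=\lfloor r/2^{j+1}\rfloor$, so that $\sum_jq_j\le r$ and $q_s=0$. We apply (4) until $q_j<K$, which gives
$$p_0(r/2)\le2s\,(2N^3)^r(4/N)^{Kr/8}\le N^{4r-Kr/10}\le N^{-Kr/20}.\qquad\square$$

Although it is hard to find, the null space of $A$ is large and well placed. Fix a set of at most $n/2$ coordinates. We say that $A$ is *extendable* if every vector $p$ on these coordinates extends to some $x\in\ker A$ with $\|x\|\le21\|p\|$.

**Lemma 3.4** *The matrix (2) is extendable with probability at least $1-2e^{-n/200}$.*

*Proof* Stack the $R_j$ into a matrix $R$ with at most $n/4$ rows, and let $R'$ consist of the columns outside the fixed set. The extreme singular values of a Gaussian $m\times m'$ matrix with $m\le m'$ satisfy
$$\sigma_{\min}\ge\sqrt{m'}-\sqrt m-a,\qquad\sigma_{\max}\le\sqrt{m'}+\sqrt m+a,$$
each with probability at least $1-e^{-a^2/2}$ [6]. With $a=\sqrt n/10$ we get $\sigma_{\min}(R')\ge\sqrt n/10$ and $\|R\|\le2\sqrt n$. The least-norm completion of $p$ to a solution of $Rx=0$ has the required size. □

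## 4 Barrier with hidden constraints

Fix integers $K\ge1$ and $T\ge2$, and put
$$C=400s\lceil\sqrt K\rceil,\qquad\delta=\epsilon^s/n^4.$$
We assume that
$$32\,C^2T^3\le n.\tag{7}$$
We split off $T$ blocks of coordinates. Block $t$ carries a barrier $\phi_t$ and a linear form $\ell_t$. The form is defined by a unit vector $u_t\in\{\pm b^{-1/2}\}^b$, with $b$ given below. The vector $u_1$ is fixed, while $u_2,\dots,u_T$ are independent and uniformly distributed. We need two versions of the construction.

*Semidefinite version.* Let $b=4CT$. Block $t$ is a symmetric $b\times b$ matrix $P_t$, whose Frobenius norm equals the norm of the block. We set
$$\ell_t=u_t^TP_tu_t,\qquad\phi_t=-\log\det(I+P_t)-\log(1-\operatorname{tr}P_t),$$
$$\Phi=-\log\Big(1-\frac{\|Ax\|^2}{\delta^2}-\frac{\|x\|^2}{n^2}\Big),\qquad\rho_t=\frac{1+\ell_t}{1+\ell_{t+1}+C}.$$

*Linear version.* Let $b=(4CT)^2$. Block $t$ is a vector $x_t\in\mathbb R^b$. We set
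$$\ell_t=u_t^Tx_t,\qquad\phi_t=-\sum_{i=1}^b\log(1-x_{t,i}^2),$$
$$\Phi=-\sum_{i=1}^n\log\big(\delta^2-(Ax)_i^2\big)-\sum_{i=1}^n\log(n^2-x_i^2),\qquad\rho_t=\frac{\ell_t-\ell_{t+1}}C.$$

By (7) the blocks occupy at most $n/2$ coordinates. Let $\mathcal D_0$ be the convex domain of $\Phi+\sum_t\phi_t$ that contains the origin. It does not depend on the $u_t$. In both versions
$$|\ell_t(x)|\le\|x\|\quad(x\in\mathbb R^n),\qquad\|x\|\le n^2\ \text{ and }\ \|Ax\|\le n\delta\quad(x\in\mathcal D_0).\tag{8}$$
The objective is $c^Tx=-\ell_1(x)$, and the feasible set is
$$\mathcal D=\{x\in\mathcal D_0:\ \ell_t(x)-\ell_{t+1}(x)<C,\ \ t=1,\dots,T-1\}.\tag{9}$$
We call the inequalities in (9) *links*. On $\mathcal D_0$, link $t$ is equivalent to $\rho_t<1$.

A logarithmic term for each link would reveal every $u_t$ in a single gradient. We use instead the function
$$\psi(\rho)=0\quad(\rho\le\tfrac12),\qquad\psi(\rho)=\sum_{j\ge4}\frac{(2\rho-1)^j}j\quad(\tfrac12<\rho<1),$$
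and define
$$F=w\sum_{t=1}^T\phi_t+\Phi+\sum_{t=1}^{T-1}\psi(\rho_t).\tag{10}$$

**Lemma 4.1** *For a sufficiently large absolute constant $w$, the function $F$ is a barrier for $\mathcal D$ and $\nabla F(0)=0$. Its parameter is $O(CT^2)$ in the semidefinite version and $O(n)$ in the linear version.*

*Proof* Put $\chi(\rho)=\psi(\rho)+\log(1-\rho)$. On $[\frac12,1)$ this is the cubic Taylor polynomial of $\log(1-\rho)$ at $\frac12$. Hence $\chi$ is $C^3$ and bounded below on $(-\infty,1)$, and its first three derivatives are bounded. We have
$$\psi(\rho_t)=-\log(C-\ell_t+\ell_{t+1})+g_t,$$
where $g_t=\log(1+\ell_{t+1}+C)+\chi(\rho_t)$ in the semidefinite version and $g_t=\log C+\chi(\rho_t)$ in the linear version.

Fix $x\in\mathcal D$ and a direction $h$, and write $\lambda_t^2=D^2\phi_t(x)[h,h]$. In the semidefinite version,
$$\frac{|\ell_t(h)|}{1+\ell_t(x)}\le\big\|(I+P_t(x))^{-1/2}P_t(h)(I+P_t(x))^{-1/2}\big\|\le\lambda_t.$$
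Along the line $x+\alpha h$, the numerator and denominator of $\rho_t\in(0,1)$ are therefore multiplied by $1+\alpha a$ and $1+\alpha a'$, with $|a|\le\lambda_t$ and $|a'|\le\lambda_{t+1}$. In the linear version $\rho_t$ is linear and $|\ell_t(h)|\le\lambda_t$. In both cases the chain rule gives an absolute constant $c_0$ such that
$$|D^jg_t(x)[h,\dots,h]|\le c_0(\lambda_t^j+\lambda_{t+1}^j),\qquad j=1,2,3.$$

Let $G=\Phi-\sum_t\log(C-\ell_t+\ell_{t+1})$, so that $F=w\sum_t\phi_t+G+\sum_tg_t$. Put $\gamma^2=D^2G(x)[h,h]$ and $\lambda^2=\sum_t\lambda_t^2$. Let $\nu_\phi$ and $\nu_\Phi$ be the parameters of $\phi_t$ and $\Phi$. The derivatives of $F$ along $h$ satisfy
$$D^2F\ge(w-2c_0)\lambda^2+\gamma^2,\qquad|D^3F|\le2(w+c_0)\lambda^3+2\gamma^3,$$
$$|DF|\le\big(w\sqrt{T\nu_\phi}+2c_0\sqrt T\big)\lambda+\sqrt{\nu_\Phi+T}\,\gamma.$$
If $(w-2c_0)^{3/2}\ge w+c_0$, then $F$ is self-concordant with parameter $O(T\nu_\phi+\nu_\Phi)$. We may take $(\nu_\phi,\nu_\Phi)=(b+1,1)$ in the semidefinite version and $(2b,4n)$ in the linear version.

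The $g_t$ are bounded below, so $F$ tends to infinity at the boundary. Finally, the link terms vanish near the origin, where $\phi_t$ and $\Phi$ have zero gradient. □

We say that $x\in\mathcal D_0$ *touches level* $t$ if $|\ell_t(x)|\ge C/4$. If $x$ touches neither level $t$ nor level $t+1$, then $\rho_t(x)<\frac12$. Link $t$ then has no effect on $\mathcal D$ or $F$ near $x$.

**Lemma 4.2** *If $A$ is extendable from the block coordinates, then every half-solution touches level $T$.*

*Proof* Take $P_t=\frac34(b\,u_tu_t^T-I)$ in the semidefinite version and $x_t=\frac34\sqrt b\,u_t$ in the linear version. The resulting vector $p$ has norm at most $\sqrt n$, so it extends to $x\in\ker A$ with $\|x\|<n$. All the $\ell_t(x)$ are equal and at least $2CT$, and $x\in\mathcal D$. A half-solution therefore has $\ell_1\ge CT$. The links then give $\ell_T>\ell_1-(T-1)C\ge C$. □

The next lemma shows that even a subspace, if chosen without knowledge of $u_t$, is of no use for touching level $t$.

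**Lemma 4.3** *Let $t\ge2$ and let $V$ be a fixed subspace of dimension at most $2K$. With probability at least $1-n^{-5}$ over $u_t$, no point of $\mathcal D_0$ within distance $1$ of $V$ touches level $t$.*

*Proof* Let $\mathcal G$ be the compact set of points of $V$ within distance $1$ of $\overline{\mathcal D_0}$, and put $p=5s$. Khintchine's inequality states that $\|u_t^Ta\|_{L^m}\le\sqrt{m/b}\,\|a\|$ for $m\ge2$.

Let $v\in\mathcal G$. In the semidefinite version the nuclear norm of $P_t(v)$ is at most $2b+1+\sqrt b\le3b$, and we apply Khintchine's inequality with $m=2p$ to each eigenvector. In the linear version block $t$ of $v$ has norm at most $2\sqrt b$. In both cases
$$\|\ell_t(v)\|_{L^p}\le6p.$$

The Kiefer–Wolfowitz theorem [9] provides a probability measure $\mu$ on $\mathcal G$ such that
$$\max_{\mathcal G}\ell^2\le\dim V\int\ell^2\,d\mu$$
for every linear form $\ell$. By Minkowski's inequality, the $L^p$ norm of $\max_{\mathcal G}|\ell_t|$ is at most $6p\sqrt{2K}$. This maximum therefore exceeds $12p\sqrt{2K}$ with probability at most $2^{-p}\le n^{-5}$. Since $12p\sqrt{2K}+1<C/4$, the claim follows from (8). □

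From now on we count the output of an algorithm as its last query point.

**Lemma 4.4** *Fix an extendable $A$ and a deterministic algorithm which satisfies A1 and has at most $n^2$ query points. Its memory may be unlimited and it may know $A$. With probability at least $1-2n^{-2}$ over $u_2,\dots,u_T$, the following holds. If the output is a half-solution, then there are query points $x^1,\dots,x^T\in\mathcal D_0$, submitted in this order in distinct calls, each of which is at distance more than $1$ from the span of its (at most) $2K-1$ immediate predecessors in this list.*

*Proof* We run the algorithm against a modified oracle with a counter $t$, initially equal to $1$. If $t\le T$ and the query point lies in $\mathcal D_0$ and touches level $t$, the oracle records it as $x^t$ and increases $t$ by one. It then answers as if only the links with index below the current counter were present.

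Fix $j\ge2$. The run up to the moment at which the counter reaches $j$ depends only on $u_1,\dots,u_{j-1}$. Conditionally on these vectors, we apply Lemma 4.3 at level $j$ to two kinds of subspace:

- the span of each query point submitted while the counter is below $j$;
- the span of the last $2K-1$ or fewer points among $x^1,\dots,x^{j-1}$, if these have been recorded.

The probability that any application fails, for any $j$, is at most $(n^2+1)Tn^{-5}\le2n^{-2}$.

Suppose that none fails. Then no query point touches a level above the counter at the time of its submission. After the counter is updated, all the omitted links involve only untouched levels. The modified oracle therefore gives the true answers, and the two runs coincide.

By Lemma 4.2 a half-solution touches level $T$, so all of $x^1,\dots,x^T$ are recorded. For $j\ge2$ the point $x^j$ touches level $j$, which gives the distance property. For $j=1$ it follows from $\|x^1\|\ge C/4>1$. □

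## 5 From hidden constraints to null vectors

The points of Lemma 4.4 are nearly null for $A$ and sufficiently independent. We now show that limited memory forces them to be far apart in time.

**Lemma 5.1** *Let $2K\le n$. Suppose that each of $2K$ points of $\mathcal D_0$ is at distance more than $1$ from the span of its predecessors. Then their span contains a $K$-dimensional $\epsilon^s$-null subspace for $A$.*

*Proof* Let $X$ have these points as columns, with singular values $\sigma_1\ge\dots\ge\sigma_{2K}$. The product of the singular values exceeds $1$. Hence $\sigma_1>1$ and $\sigma_1^{K-1}\sigma_K^{K+1}>1$, so $\sigma_K\ge1/\sigma_1$. By (8), $\sigma_1\le\sqrt{2K}\,n^2$ and $\|AX\|\le\sqrt{2K}\,n\delta$.

Let $y=Xa$, with $a$ in the span of the first $K$ right singular vectors. Then
$$\|Ay\|\le\|AX\|\,\sigma_1\|y\|\le2Kn^3\delta\|y\|\le\epsilon^s\|y\|.\qquad\square$$

*Proof of Theorems 2.1 and 2.2* Set $K=200ks$. Then $Kr/20\ge2kn$ and $C=\Theta(k^{1/2}s^{3/2})$.

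For Theorem 2.1 we use the semidefinite version. We take the largest $T$ for which (7) holds and the parameter bound of Lemma 4.1 is at most $\nu$. For Theorem 2.2 we use the linear version and the largest $T$ satisfying (7). In that version $\mathcal D$ has at most $2Tb+4n+T\le6n$ inequalities. In both cases $T=\Omega(\Lambda k/s)$, so
$$\frac T{2K}=\Omega(\Lambda/s^2),\tag{11}$$
and $2K\le T\le n$ if $c_1$ is large enough.

We draw $A$ from (2), independently of the $u_t$. By averaging, it suffices to consider an algorithm with a fixed random string. Let $Q$ be the bound on its number of calls. We may assume that $Q<n^2$.

Fix the vectors $u_t$. One call can be answered using at most four products with $A$: the products $Ax$ and $Ah$, and one further product each for $\nabla\Phi(x)$ and $\nabla^2\Phi(x)h$.

Now fix a call number and a memory state, and run the algorithm from that state for $r/8$ calls. This is an algorithm of the kind considered in Sect. 3. It makes at most $r/2$ products, and all its query points are among the multiplied vectors. There are at most $n^2N^{kn}$ pairs of a call number and a state. By Lemma 3.3, the probability that any one of these runs finds a $K$-dimensional $\epsilon^s$-null subspace is at most
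$$n^2N^{kn}N^{-Kr/20}\le n^2N^{-kn}.\tag{12}$$
This bound covers all states at once, so it does not matter how the actual state depends on $A$.

The failure probabilities in (12), Lemma 3.4 and Lemma 4.4 add up to at most $1/n$. Suppose that none of these failures occurs and that the algorithm returns a half-solution. Divide the points $x^1,\dots,x^T$ into $\lfloor T/(2K)\rfloor$ groups of $2K$ consecutive points, discarding the remainder.

By Lemma 5.1, the span of each group contains a $K$-dimensional $\epsilon^s$-null subspace. No group can therefore be submitted within $r/8$ consecutive calls. The groups occupy disjoint intervals of calls, so by (11)
$$Q+1\ \ge\ \Big\lfloor\frac T{2K}\Big\rfloor\frac r8\ =\ \Omega\Big(\frac{\Lambda n}{s^3}\Big).$$
For a sufficiently small $c_2$ this contradicts the assumed number of calls. □

## 6 Comparison with known methods

*The nested method.* Starting from the analytic centre, the short-step IPM finds a half-solution in $O(\sqrt\nu\log2\nu)$ Newton steps [13]. Solving each Newton system by CG gives
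$$O(\sqrt\nu\,n\log2\nu)\tag{13}$$
calls with $O(1)$ stored vectors, in exact arithmetic. For polylogarithmic $k$ and $\nu\le n^{2/3}$, Theorem 2.1 matches (13) up to logarithmic factors, as long as its assumption on $\Lambda$ holds. Vladu [14] obtained a count of the same form for well-conditioned barriers using gradients only, with a dense preconditioner.

*Unrestricted memory.* Our problems are easy if enough can be stored. First, $n$ products reveal $A$. Suppose that $A$ is extendable and $\ell_t$ is known. Query a point of $\ker A$ in which only block $t$ is nonzero among the blocks, with that block a multiple of the one in Lemma 4.2 and with $\rho_t=\frac34$. After the known terms are removed, block $t+1$ of the gradient is a known nonzero multiple of $\nabla\ell_{t+1}$. Hence $n+T$ calls determine the whole problem. The superlinear bounds are due entirely to the limit on memory.

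*Full Hessians.* The proof of Lemma 4.4 uses only that an answer depends on $\mathcal D$ and $F$ near the query point. With $A=0$ and $K=1$ it shows that
$$\Omega\big(\min\{(\nu/\log n)^{1/2},\ (n/\log^2n)^{1/3}\}\big)$$
calls are needed when this quantity is at least a large constant, even with unlimited memory and an oracle that returns the whole Hessian.

*What is not proved.* The results fall short of a complete answer in four respects.

1. The links are seen only through the barrier, and the barrier is available only at points that nearly satisfy $Ax=0$. The method of [7] has direct access to all its constraints and may use infeasible iterates. Our theorems do not apply to that setting.
2. The lower bounds count finite words, whereas (13) counts real numbers. Some restriction is unavoidable, because one real number can encode arbitrarily many bits. However, we do not show that (13) can be attained with words of length comparable to the precision of the data. Recent finite-precision solvers with small cost or small storage [8, 10] use integer data, while our matrix $A$ has real entries.
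3. The grading in (2) spans $\Theta(B\log n)$ binary digits, that is, $\Theta(\log^2n)$ digits for the shortest words. We do not know whether polynomial ill-conditioning is enough for the same bounds.
4. For $\nu$ of order $n$ and polylogarithmic $k$ there is a gap between $n^{4/3}$ and $n^{3/2}$. For $k\ge n^{1/4}$ the theorems give no bound.

## 7 Conclusions

We have shown that exact Hessian-vector products do not remove the need for memory in barrier methods. In the black-box model with finite words, polylogarithmically many stored vectors and $\nu\le n^{2/3}$, the number of Newton steps and the length of a full Krylov solve multiply, up to logarithmic factors, for every algorithm. No limited-memory preconditioner or recycling strategy avoids this in the worst case. The proof combines a graded matrix, whose null vectors are expensive to find from any small memory state, with a barrier that forces many independent null vectors to be found in turn. The main open question is whether a superlinear bound also holds when all the constraints of a linear program are available through products.
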